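# The precision limit of A/B experiments with sampled triggers and intensity-dependent effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In an A/B comparison of two models, the effect is confined to *trigger* observations, on which the models disagree. Das, Lee and Sinha proposed checking only $m$ observations per product. In a response model with constant coefficients, they showed that this costs a bias of order $1/m$. We determine what the same product-level data can deliver when the coefficients may depend on the trigger intensity.

We assume that each of $N$ products has positive intensity with probability at most $p$, that responses have conditional second and fourth moments at most $\sigma^2$ and $3\sigma^4$, and that the effect per trigger is at most $B\le 2\sigma$ in size. Full knowledge of the intensities multiplies the baseline precision $N/(4\sigma^2)$ by $1/p$. With sampled triggers and $p<1/2$, no estimator has worst-case precision above
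$$\frac{1-p}{1-2p}\cdot\frac{N}{4\sigma^2}+\frac{16(m+1)^4}{B^2p^2}.$$
We then find the minimax mean squared error, including its leading constant, as $S=NpB^2/(\sigma^2m^2)\to\infty$, uniformly in $m$. It is governed by an unavoidable bias, which is asymptotic to $\pi Bp/(4m\log S)$ when $\log S=o(m)$ and never falls below order $Bp/m^2$.

## 1 Introduction

Most changes tested in online experiments alter only a small part of the traffic. The rest of the traffic adds noise and no signal. Trigger analysis removes that noise by finding the observations on which the control and treatment models give different outputs [2]. Each such check needs a second model evaluation, so checking everything is expensive.

Das, Lee and Sinha [1] instead check $m$ random observations of each product and regress on the estimated fraction of triggers, called the *trigger intensity*. They bound the resulting bias and extra variance by multiples of $1/m$. Their model gives a trigger the same mean effect on every product.

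This assumption lets one learn about rarely triggered products from frequently triggered ones. It can easily fail. A product whose ranking changes on every visit may be undergoing a very different change from one whose ranking changes once in a thousand visits.

With full knowledge of the intensities, a large gain survives without the assumption, since products that never trigger can be discarded. With sampling, a product that shows no trigger may still be affected. We ask how much precision can then be guaranteed by any estimator.

Our results concern product-level data with $m$ checks per product, under the bounds stated in Section 4. The contributions are as follows.

**1)** A finite-sample lower bound shows that, for small $p$, the guaranteed gain from sampling is essentially an additive term that does not grow with $N$. This holds in arbitrarily small neighborhoods of the model of [1] (Theorem 5.2).

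**2)** We find the minimax error up to a factor $1+o(1)$ as $S\to\infty$, with estimators that attain it (Theorem 5.3). A bias of order $1/m$ can be improved by a factor of order $\min\{m,\log S\}$, and no further.

**3)** When $p\to0$ and $NpB^2/\sigma^2\to\infty$, we find how large $m$ must be to match full knowledge, and how large it must be to improve on the baseline by a growing factor (Theorem 6.1). An example shows that spending the same expected number of checks unequally can do far better (Theorem 6.2).

## 2 Related Works

Deng and Hu [2] study trigger analysis with complete trigger information. Deng et al. [3] treat triggers observed in one arm only. The sampling design considered here is that of [1].

With constant coefficients, the bias in [1] is the attenuation familiar from measurement-error models, for which moment corrections are classical [4]. Chen, Gu and Kwon [5] study such corrections under Gaussian measurement error. They also show that regression on a nonlinear function of the latent variable is much harder.

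Minimax estimation under bounded treatment effects is studied by de Chaisemartin [6] for observed strata. The reduction of a linear functional to a bounded normal mean comes from Donoho [7]. In our problem the intensity, which determines the bound on the effect, is hidden.

Chebyshev polynomials have been used to estimate unseen mass by Wu and Yang [8], and in off-policy evaluation by Ma et al. [9]. Cai and Low [10] obtain a sharp minimax constant from best polynomial approximation in a Gaussian problem where bias dominates. We use these ideas.

The closest technical work concerns binomial mixtures. Vinayak et al. [11] obtain Wasserstein rates $1/m$ and $1/\sqrt{m\log N}$ for the mixing law, in different ranges of $m$. They bound the Bernstein coefficients of a degree-$d$ Chebyshev polynomial by $(m+1)e^{d^2/m}$. Later work treats smooth mixing densities [12] and pass@$N$ [13]. Lemma A.1 of [13] bounds the same coefficients by Cauchy's formula for $d\le m/2$, and our Lemma B.2 is an argument of that kind.

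These works give rates for other targets. To obtain a leading constant, we need the exact exponent for all $d\le m$ and a lower-bound construction with the same exponent. Neither may lose a power of $m$. To our knowledge, neither the rate nor the constant was previously known for sampled triggers with intensity-dependent effects.

## 3 System overview

There are $N$ independent and identically distributed products. Product $i$ has trigger intensity $r_i\in[0,1]$, with unknown law $P$. Its assignment $\mathcal T_i\in\{0,1\}$ is a fair coin independent of $r_i$, and its average customer response is $y_i$.

As in [1], the platform makes $m\ge1$ independent checks on each product. Given $(r_i,\mathcal T_i,y_i)$, the number $K_i$ of triggers found equals $k$ with probability
$$b_k(r_i)=\binom mk r_i^k(1-r_i)^{m-k}.$$
An estimator with *partial knowledge* sees $(\mathcal T_i,y_i,K_i)_{i\le N}$. An estimator with *full knowledge* also sees the $r_i$. Neither sees responses to individual observations.

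A rule that adaptively makes at most $m$ such checks per product can be simulated from the counts $K_i$. Our lower bounds therefore cover these rules too.

| Symbol | Meaning |
|---|---|
| $p$ | bound on the probability of positive intensity |
| $B$ | bound on the effect per trigger |
| $\rho$ | average treatment effect (ATE) |
| $v=2\sigma/\sqrt N$ | worst-case standard error of the baseline |
| $S=NpB^2/(\sigma^2m^2)$ | size of the experiment relative to $m$ |
| $R_m$, $R_{\rm full}$ | minimax errors with partial and full knowledge |

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, and $f\sim g$ means $f/g\to1$.

## 4 Customer response model

We let the coefficients of the model in [1] depend on the intensity:
$$y_i=\beta_0+\beta_1(r_i)\,r_i+\beta_2(r_i)\,\mathcal T_i r_i+\eta_i,\qquad E[\eta_i\mid r_i,\mathcal T_i]=0 .$$
The ATE is $\rho=E[\beta_2(r_i)r_i]$. For known constants $0<p\le1$ and $0<B\le2\sigma$, we assume:

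- **(A1)** $P(r_i>0)\le p$.
- **(A2)** $|\beta_2(r)|\le B$ for all $r$.
- **(A3)** $E[y_i^2\mid r_i,\mathcal T_i]\le\sigma^2$ and $E[y_i^4\mid r_i,\mathcal T_i]\le3\sigma^4$.

For example, suppose each observation has a response in $[0,1]$ and only triggers are affected. After subtracting $1/2$, conditions (A2) and (A3) hold automatically with $B=1$ and $\sigma=1/2$.

Condition (A1) is favorable to the method of [1]. With $r_i'=K_i/m$, its variance reduction factor $E[r_i']^2/E[r_i'^2]$ is at most $p$ by Cauchy–Schwarz.

Define
$$R_m=\inf_{\hat\rho}\ \sup\ E(\hat\rho-\rho)^2 .$$
The infimum is over all estimators with partial knowledge, possibly randomized. The supremum is over all distributions satisfying (A1)–(A3). Define $R_{\rm full}$ in the same way for full knowledge. By *precision* we mean the inverse of the worst-case mean squared error.

## 5 Limits of the evaluation methods

### 5.1 Baseline evaluation: no knowledge of trigger intensity

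Put $V_i=2(2\mathcal T_i-1)y_i$. Then
$$E[V_i\mid r_i]=\beta_2(r_i)r_i,\qquad E[V_i^2\mid r_i]\le4\sigma^2 .$$
The baseline estimator $\bar V=N^{-1}\sum_iV_i$ is unbiased, and its worst-case variance is $v^2$.

### 5.2 Evaluation: full knowledge of trigger intensity

**Theorem 5.1.** *Under (A1)–(A3),*

*a) the estimator $N^{-1}\sum_iV_i\mathbf 1\{r_i>0\}$ is unbiased and has variance at most $pv^2$;*

*b) if $NpB^2/\sigma^2\to\infty$, then $R_{\rm full}\sim pv^2$.*

*Proof.* See Appendix C. ∎

So full knowledge gains a factor $1/p$ without constant coefficients.

### 5.3 Evaluation: partial knowledge of trigger intensity

Choose weights $w_0=0,w_1,\dots,w_m$, and put
$$\hat\rho_w=\frac1N\sum_iw_{K_i}V_i,\qquad q(r)=1-\sum_kw_kb_k(r).$$
Every polynomial $q$ of degree at most $m$ with $q(0)=1$ arises in this way. We have $\rho-E\hat\rho_w=E[\beta_2(r_i)r_iq(r_i)]$, and products with $r_i=0$ get weight zero. Hence
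$$|E\hat\rho_w-\rho|\le Bp\max_{0\le r\le1}|rq(r)|,\qquad \operatorname{Var}(\hat\rho_w)\le pv^2\max_kw_k^2. \tag{1}$$

The relevant value of the first maximum, for degree $d$, is the Chebyshev quantity
$$\delta_d=\frac1{d+1}\tan\frac{\pi}{4(d+1)},\qquad \frac{\pi}{4(d+1)^2}\le\delta_d\le\frac1{(d+1)^2}.$$

**Theorem 5.2.** *Under (A1)–(A3), for all $N$ and $m$,*

*a)* $\displaystyle R_m\le pv^2\Big(1+\frac{S}{4e^2}\Big)$;

*b) if $p<1/2$, then*
$$\frac1{R_m}\le\frac{1-p}{1-2p}\cdot\frac1{v^2}+\frac{\pi^2}{(Bp\,\delta_m)^2}\le\frac{1-p}{1-2p}\cdot\frac{N}{4\sigma^2}+\frac{16(m+1)^4}{B^2p^2}.$$

*Part b) also holds if (A2) is replaced by $|\beta_2(r)-\bar\beta|\le B$, where $\bar\beta$ is known and $|\bar\beta|+B\le2\sigma$.*

*Proof.* See Appendix D. ∎

The last statement allows all effects to be positive and arbitrarily close to a constant. Any fixed tolerance $B>0$ leads to the loss once $N$ is large enough.

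As a numerical example, take responses in $[0,1]$ with $p=0.1$, $m=10$ and $N=10^8$ units, as in a large customer-randomized experiment. Full knowledge guarantees ten times the baseline precision. By part b), no estimator with partial knowledge guarantees more than $1.36$ times.

Part a) uses the weights $\mathbf 1\{k>0\}$, whose bias is of order $Bp/m$. Part b) leaves room for a bias of order $Bp/m^2$. Moving from one to the other requires large weights, and $S$ determines how large they can be. Let
$$I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\qquad 0\le x\le1,$$
with $I(1)=\log 2$. For $S\ge1$, define
$$d=\max\{j\in\{0,\dots,m\}:\ 2m\,I(j/m)\le\log S\},\qquad \Delta=Bp\,\delta_d. \tag{2}$$
Finally, let $M(a)$ be the minimax risk for a bounded normal mean:
$$M(a)=\inf_\psi\sup_{|\theta|\le a}E\big(\psi(\theta+Z)-\theta\big)^2,\qquad Z\sim N(0,1).$$

**Theorem 5.3 (main result).** *Under (A1)–(A3), as $S\to\infty$,*
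$$R_m=(1+o(1))\;v^2\,M(\Delta/v).$$
*The $o(1)$ is uniform over $N\ge1$, $m\ge1$, $0<p\le1$ and $0<B\le2\sigma$.*

*Proof.* See Appendix E. ∎

In effect, the sampled triggers locate $\rho$ within an interval of half-width $\Delta$. Inside that interval, the data are worth no more than the baseline estimate.

Since $a^2/(a^2+\pi^2)\le M(a)\le a^2/(a^2+1)$, the optimal precision lies between $v^{-2}+\Delta^{-2}$ and $v^{-2}+\pi^2\Delta^{-2}$, up to factors $1+o(1)$. The added term depends on $N$ only through $\log S$.

**Corollary 5.3.1.** *Assume (A1)–(A3) and let $S\to\infty$.*

*a) If $\Delta/v\to\infty$, then $R_m\sim v^2$. This includes $N\to\infty$ with the other parameters fixed.*

*b) If $\Delta/v\to0$, then*
$$\sqrt{R_m}\sim\begin{cases}\dfrac{\pi Bp}{4m\log S}&\text{if }\log S=o(m),\\[2ex] \dfrac{\pi Bp}{4x^2m^2}&\text{if }\dfrac{\log S}{2m}\to I(x)\text{ for some }x\in(0,1],\\[2ex] \dfrac{Bp}{m+1}\tan\dfrac{\pi}{4(m+1)}&\text{if }S\ge4^m.\end{cases}$$

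*Proof.* We have $M(a)\to1$ as $a\to\infty$ and $M(a)\sim a^2$ as $a\to0$. In the three cases, (2) gives $d\sim\sqrt{m\log S}$, $d\sim xm$ and $d=m$ respectively. The first uses $I(x)\sim x^2/2$ at zero. ∎

The condition in b) forces $pS/\log^2S\to0$, by (7) below. The last two cases therefore need $p$ to be exponentially small in $m$.

The lower bounds use two-valued responses. If also $Np(B/\sigma)^4\to0$, Theorem 5.3 remains true when the noise is required to be i.i.d. Gaussian (Appendix E.3).

## 6 Sampling to estimate trigger intensity

### 6.1 The number of checks per product

Let $\zeta=Bp/v$ be the largest possible ATE, measured in baseline standard errors. Then $S=4\zeta^2/(pm^2)$.

**Theorem 6.1.** *Assume (A1)–(A3), $p\to0$ and $NpB^2/\sigma^2\to\infty$. Then*

*a) $R_m=O(R_{\rm full})$ if and only if $\zeta/\sqrt p=O(m)$, and $R_m\sim R_{\rm full}$ if $\zeta/\sqrt p=o(m)$;*

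*b) $R_m=o(v^2)$ if and only if $\zeta=o\big(m\min\{m,\log(1/p)\}\big)$.*

*Proof.* See Appendix F. ∎

By a), matching full knowledge takes order $(B/\sigma)\sqrt{Np}$ checks per product. The required number grows with the size of the experiment.

### 6.2 Unequal sampling

These limits depend on giving every product at most $m$ checks, as the next example shows.

**Theorem 6.2.** *Assume (A1)–(A3) and $S\ge1$. There is a nonadaptive design with $m$ expected checks per product, and an estimator, whose mean squared error is at most $3pv^2S^{1/3}$.*

*Proof.* Put $J=\lceil S^{1/3}\rceil$. Select each product independently with probability $1/J$, and give each selected product $Jm$ checks. Weight $V_i$ by $J$ if a trigger is found, and by zero otherwise.

Given $r_i=r$, the weight has mean $1-(1-r)^{Jm}$ and second moment at most $J\mathbf 1\{r>0\}$. So the bias is at most $Bp/(eJm)$ and the variance is at most $Jpv^2$. The mean squared error is at most $pv^2\big(J+S/(4e^2J^2)\big)\le3pv^2S^{1/3}$. ∎

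For instance, let $p\to0$ with $S=p^{-2}$. With equal sampling, $\Delta/v\to\infty$ by (7), so $R_m\sim v^2$. With unequal sampling at the same expected cost, the error is at most $3p^{1/3}v^2$. We do not claim that this design is optimal.

## 7 Conclusion

When the effect of a trigger may vary with intensity, the guarantees of full and partial knowledge separate. Under (A1)–(A3), equal sampling attains error of order $pv^2$ while $S$ is bounded. As $S\to\infty$, its optimal error is asymptotic to $v^2M(\Delta/v)$, and for fixed $m$, $p$, $B$ and $\sigma$ its advantage over the baseline disappears. These are worst-case statements, and the hardest effect functions oscillate. They do not contradict the constant-coefficient analysis or the empirical findings of [1]. They show that a stronger guarantee needs further assumptions, richer data or a different allocation of checks.

## Appendix A. Preliminaries

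We use the following standard facts.

**(F1)** *Van Trees inequality* [14]. In a smooth family indexed by $\theta\in[-H,H]$, with total Fisher information at most $\mathcal J$, every estimator of $\theta$ has maximum mean squared error at least $(\mathcal J+\pi^2/H^2)^{-1}$.

**(F2)** *Bounded normal mean* [15]. The function $M$ is continuous and nondecreasing. It satisfies $a^2/(a^2+\pi^2)\le M(a)\le a^2/(a^2+1)$, and $M(a)\sim a^2$ as $a\to0$. The minimax rule is a posterior mean for a prior on $[-a,a]$, so it is bounded and continuous.

**(F3)** *Asymptotic minimax theorem* [16], applied to coin tosses. Fix $a>0$. Given $N$ independent signs with mean $\theta/\sqrt N$, where $|\theta|\le a$, the minimax mean squared error for $\theta$ has lower limit at least $M(a)$ as $N\to\infty$.

**(F4)** *Bernstein's growth inequality* [17]. If $q$ has degree at most $n$ and $|z|+|1-z|=\cosh s$ with $s\ge0$, then $|q(z)|\le e^{ns}\max_{[0,1]}|q|$.

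**(F5)** For $0<k<m$ and $t=k/m$, we have $b_k(t)\ge(8mt(1-t))^{-1/2}$ [18, Lemma 17.5.1].

We also use
$$I(x)=\sup_{s\ge0}(xs-\log\cosh s),\qquad x^2/2\le I(x)\le x^2. \tag{3}$$
For $x<1$, the supremum is attained at $\tanh s=x$. The inequalities follow from $I(x)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$.

**Binary instances.** Take any law $P$ and any function $\beta_2$ with $|\beta_2|\le2\sigma$. Set $\beta_0=0$ and $\beta_1=-\beta_2/2$, and let $y_i\in\{-\sigma,\sigma\}$ have conditional mean $(\mathcal T_i-\frac12)\beta_2(r_i)r_i$.

Then (A3) holds, $V_i\in\{-2\sigma,2\sigma\}$, and $(K_i,V_i)$ is independent of $\mathcal T_i$. The law of the partial-knowledge data is determined by
$$f_k=\Pr(K_i=k)=\int b_k\,dP,\qquad g_k=E[V_i\mid K_i=k]=\frac1{f_k}\int\beta_2(r)\,r\,b_k(r)\,dP .$$
Indices with $f_k=0$ are omitted. Under (A1), $f_0\ge1-p$.

## Appendix B. Three lemmas on polynomials

For an integer $n\ge1$, put
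$$\alpha=\frac{\pi}{2n},\qquad x_0=\cos\alpha,\qquad x(z)=x_0-(1+x_0)z .$$
Define $0<z_1<\dots<z_n=1$ by $x(z_j)=\cos(j\pi/n)$. Let $T_n$ be the Chebyshev polynomial, so that $T_n(\cos\phi)=\cos n\phi$.

**Lemma B.1.** *The function $q_{n-1}(r)=-\delta_{n-1}T_n(x(r))/r$ is a polynomial of degree $n-1$ with $q_{n-1}(0)=1$. On $[0,1]$,*
$$|r\,q_{n-1}(r)|\le\delta_{n-1},\qquad |q_{n-1}(r)|\le2 .$$
*Moreover, $z_j\,q_{n-1}(z_j)=(-1)^{j-1}\delta_{n-1}$.*

*Proof.* We have $T_n(x_0)=0$ and $T_n'(x_0)=n/\sin\alpha$. So $q_{n-1}$ is a polynomial, and $q_{n-1}(0)=\delta_{n-1}n\cot(\alpha/2)=1$.

The first bound follows from $|T_n|\le1$ on $[-1,1]$. Since $|T_n'|\le n^2$ there, the mean value theorem gives $|q_{n-1}|\le2n^2\delta_{n-1}\le2$. Finally, $T_n(x(z_j))=(-1)^j$. ∎

The next lemma bounds the weights needed to realize a polynomial.

**Lemma B.2.** *Let $0<\varepsilon<1$ and $0\le d\le m$. Suppose $q=\sum_{k=0}^mu_kb_k$ has degree at most $(1-\varepsilon)d$ and $|q|\le2$ on $[0,1]$. Then*
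$$\max_k|u_k|\le2\sqrt{\pi/\varepsilon}\;e^{(1-\varepsilon)mI(d/m)}.$$

*Proof.* The claim holds for $u_0=q(0)$ and $u_m=q(1)$. For $0<k<m$, put
$$t=k/m,\qquad \chi=1-t+te^{i\phi},\qquad z=te^{i\phi}/\chi,\qquad |\phi|<\pi .$$
Then $1-z=(1-t)/\chi$, so
$$\chi^mq(z)=\sum_ju_jb_j(t)e^{ij\phi}.$$
Define $s\ge0$ by $\cosh s=|z|+|1-z|=1/|\chi|$. By (F4) and (3),
$$|\chi^mq(z)|\le2|\chi|^{\varepsilon m}\Big(\frac{e^{ds}}{\cosh^ms}\Big)^{1-\varepsilon}\le2|\chi|^{\varepsilon m}e^{(1-\varepsilon)mI(d/m)}.$$
Also $|\chi|^2=1-4t(1-t)\sin^2(\phi/2)\le\exp(-4t(1-t)\phi^2/\pi^2)$. Taking the $k$th Fourier coefficient and evaluating the Gaussian integral gives
$$|u_k|\,b_k(t)\le2e^{(1-\varepsilon)mI(d/m)}\sqrt{\frac{\pi}{8\varepsilon mt(1-t)}} .$$
Now apply (F5). ∎

The third lemma constructs an effect that almost cancels within each group of products with the same positive count.

**Lemma B.3.** *Let $1\le D\le m$ and $\ell\ge1$ be integers, with $D=m$ or $D^2\ge2m$. Put $n=D+\ell$ and $\delta=\delta_{n-1}$. There are a signed measure $\nu$ and a probability measure $\mu$ on $(0,1]$ such that $|\nu|$ has mass at most $1$,*
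$$\gamma:=\int r\,d\nu\quad\text{satisfies}\quad\Big(1-\frac{(\ell-1)^2}{n^2}\Big)\delta\le\gamma\le\delta,$$
*and, for $0\le k\le m$,*
$$\Big|\int r\,b_k(r)\,d\nu-\gamma\mathbf 1\{k=0\}\Big|\le\kappa\,\delta\int b_k\,d\mu .$$
*Here $\kappa=0$ if $D=m$, and $\kappa=17(n/\ell)e^{-mI(D/m)}$ otherwise.*

*Proof.* Write $x=x(z)=\cos\phi$.

*Step 1: interpolation.* The polynomial
$$\omega(z)=(1+x)T_n'(x)/n=\sin(n\phi)\cot(\phi/2)$$
has degree $n$ and zeros $z_1,\dots,z_n$. Also $0<\omega(0)=\cot(\alpha/2)\le4n/\pi$.

Let $\lambda_j=\prod_{l\ne j}z_l/(z_l-z_j)$, which has sign $(-1)^{j-1}$. For any polynomial $h$, the residue theorem gives
$$\mathcal E(h):=h(0)-\sum_j\lambda_jh(z_j)=\frac{\omega(0)}{2\pi i}\oint\frac{h(z)}{z\,\omega(z)}\,dz, \tag{4}$$
where the contour surrounds $[0,1]$. By Lagrange interpolation, $\mathcal E(h)=0$ when $\deg h\le n-1$. Applying this to $q_{n-1}$ and using Lemma B.1, we get
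$$\delta\sum_j|\lambda_j|/z_j=1.$$

*Step 2: the signed measure.* Define the normalized Fejér kernel
$$L(z)=\Big(\frac1\ell\sum_{j=0}^{\ell-1}e^{i(j-(\ell-1)/2)\phi}\Big)^2 .$$
It is an even trigonometric polynomial in $\phi$ of degree $\ell-1$, and hence a polynomial in $z$ of that degree. We have $0\le L\le1$ on $[0,1]$, and
$$L(0)\ge\cos^2\frac{(\ell-1)\alpha}2\ge1-\frac{(\ell-1)^2}{n^2}.$$

Give $\nu$ the mass $\delta\lambda_jL(z_j)/z_j$ at $z_j$. By Step 1, $|\nu|$ has mass at most $1$, and
$$\int r\,h(r)\,d\nu=\delta L(0)h(0)-\delta\,\mathcal E(Lh).$$
Taking $h=1$ gives $\gamma=\delta L(0)$.

It remains to bound $\mathcal E(Lb_k)$. If $D=m$, then $\deg(Lb_k)\le n-1$, so $\mathcal E(Lb_k)=0$ and any $\mu$ will do.

*Step 3: the contour.* Suppose $D<m$. Choose $s$ with $\tanh s=D/m$. Then $s\ge D/m\ge2/n>\alpha$. In (4), use the ellipse given by $\phi=\varphi+is$ for $-\pi\le\varphi\le\pi$.

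On this ellipse, $|1-x|+|1+x|=2\cosh s$. By the triangle inequality,
$$|x-x_0|\ge\cosh s-1\ge1-\cos\alpha=1-x_0,$$
so $|1-x|\le2|x-x_0|$. Since $ns\ge2$, we also have $|\sin n\phi|\ge\sinh ns\ge0.49e^{ns}$. Direct substitution gives
$$\frac{|dz|}{|z\,\omega(z)|}=\frac{|1-x|}{|x-x_0|\,|\sin n\phi|}\,d\varphi .$$
Therefore
$$|\mathcal E(Lb_k)|\le6ne^{-ns}\,\frac1{2\pi}\int_{-\pi}^{\pi}|L(z)|\,|b_k(z)|\,d\varphi. \tag{5}$$

*Step 4: the probability measure.* Put $\tilde r=|z|/(|z|+|1-z|)\in(0,1)$. Then $|b_k(z)|=(|z|+|1-z|)^mb_k(\tilde r)$. Moreover,
$$|z|+|1-z|\le\frac{2\cosh s+1-x_0}{1+x_0}\le\Big(1+2\tan^2\frac\alpha2\Big)\cosh s\le\Big(1+\frac2{n^2}\Big)\cosh s .$$
As $n^2\ge2m$, this gives $|b_k(z)|\le e\,(\cosh s)^m\,b_k(\tilde r)$.

Parseval's identity gives $\frac1{2\pi}\int|L(z)|\,d\varphi\le e^{\ell s}/\ell$. Let $\mu$ be the law of $\tilde r$ when $\varphi$ has density proportional to $|L(z)|$. Then (5) yields
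$$|\mathcal E(Lb_k)|\le6e\,\frac n\ell\,e^{-Ds}(\cosh s)^m\int b_k\,d\mu .$$
By (3), $e^{-Ds}(\cosh s)^m=e^{-mI(D/m)}$. Since $6e<17$, the lemma follows. ∎

## Appendix C. Proof of Theorem 5.1

Part a) follows from the two moment formulas in Section 5.1.

For part b), fix $0<\varepsilon<1$. Use the binary instance in which $r_i=1$ with probability $p$ and $r_i=0$ otherwise, with constant $\beta_2=\theta\in[-\varepsilon B,\varepsilon B]$. Then $\rho=p\theta$. With full knowledge, the Fisher information for $\theta$ is
$$\frac{Np}{4\sigma^2-\theta^2}\le\frac{p}{(1-\varepsilon^2)v^2}.$$
By (F1),
$$R_{\rm full}\ge pv^2\Big(\frac1{1-\varepsilon^2}+\frac{4\pi^2\sigma^2}{\varepsilon^2NpB^2}\Big)^{-1}.$$
Take the limit, and then let $\varepsilon\to0$. ∎

## Appendix D. Proof of Theorem 5.2

### D.1 Part a

Take $w_k=\mathbf 1\{k>0\}$, so that $q(r)=(1-r)^m$ and $rq(r)\le1/(em)$. By (1), the mean squared error is at most
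$$pv^2+\frac{B^2p^2}{e^2m^2}=pv^2\Big(1+\frac S{4e^2}\Big).$$

### D.2 Part b

We prove the version with $\bar\beta$. Lemma B.3 with $D=m$ and $\ell=1$ gives a signed measure $\nu$ with
$$\int r\,d\nu=\delta_m,\qquad \int r\,b_k\,d\nu=\delta_m\mathbf 1\{k=0\}.$$
Let $P$ equal $p|\nu|$ on $(0,1]$, with its remaining mass at zero. Use the binary instances
$$\beta_2=\bar\beta+\frac{\theta}{p\delta_m}\cdot\frac{d\nu}{d|\nu|},\qquad|\theta|\le Bp\delta_m,$$
where $d\nu/d|\nu|$ is set to zero off the support of $\nu$.

The ATE is a known constant plus $\theta$. The $f_k$ do not depend on $\theta$, and neither do $g_1,\dots,g_m$. For $k=0$, we have $dg_0/d\theta=1/f_0$ and $|g_0|\le2\sigma p/f_0$. So the Fisher information is
$$\frac{N}{f_0(4\sigma^2-g_0^2)}\le\frac{N}{4\sigma^2(f_0-p^2/f_0)}\le\frac{1-p}{1-2p}\cdot\frac1{v^2}.$$
Apply (F1), and then use $\delta_m\ge\pi/(4(m+1)^2)$. ∎

## Appendix E. Proof of Theorem 5.3

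Put $a=\Delta/v$ and assume $\log S\ge4$. By (2) and (3), $d^2\le m\log S$. If $d<m$, then also $(d+1)^2>\frac12m\log S$. Consequently,
$$\frac{\pi}{16\min\{m,\log S\}}\le m\delta_d\le\frac{2}{\min\{m,\log S\}}, \tag{6}$$
and $m\delta_d\le2/\log S$ when $d<m$. It follows that
$$a^2=\tfrac14\,pS\,(m\delta_d)^2\ge\frac{c\,pS}{\log^2S}. \tag{7}$$

To prove uniform convergence, it suffices to show that every sequence of parameters with $S\to\infty$ has a subsequence on which $R_m\sim v^2M(a)$. We may thus assume that $a\to a_0\in[0,\infty]$, that $p$ converges, and that $m$ is constant or tends to infinity. We may also assume that $d=m$ throughout or that $d<m$ throughout.

Rescale so that $2\sigma=1$. Then $B\le1$, $v=N^{-1/2}$ and $S=4NpB^2/m^2$. In particular $N\to\infty$. By (7), $p\to0$ whenever $a_0<\infty$.

### E.1 Upper bound

We first find weights such that, uniformly over the model,
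$$|E\hat\rho_w-\rho|\le(1+o(1))\Delta,\qquad\operatorname{Var}(\hat\rho_w)=o(\Delta^2). \tag{8}$$
By (1) and (7),
$$\frac{\operatorname{Var}(\hat\rho_w)}{\Delta^2}\le C\,\frac{\log^2S}{S}\,\max_kw_k^2 .$$

If $m$ is constant, then eventually $d=m$. The weights of $q_m$ are fixed, so (8) follows from Lemma B.1.

If $m\to\infty$, then $d\to\infty$. Put $\varepsilon=(\log S)^{-1/2}$ and $d'=\lfloor(1-\varepsilon)d\rfloor$, and use the weights of $q_{d'}$. The bias is at most $Bp\delta_{d'}\sim\Delta$. Since $w_k=1-u_k$, Lemma B.2 and (2) give $\max_kw_k^2\le25\varepsilon^{-1}S^{1-\varepsilon}$. The variance ratio is therefore at most $C(\log S)^{5/2}e^{-\sqrt{\log S}}\to0$. This proves (8).

If $a_0=0$, use $\hat\rho_w$. Its risk is at most $(1+o(1))\Delta^2\sim v^2M(a)$. If $a_0=\infty$, use $\bar V$. Its risk is at most $v^2\sim v^2M(a)$.

Now suppose $0<a_0<\infty$. Fix $a_1>a_0$, and let $\psi$ be the minimax rule for $M(a_1)$. With an independent standard normal $Z$, put
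$$X=\frac{\bar V-\hat\rho_w}{v}+\Big(1-\frac1N\sum_iV_i^2\Big)_+^{1/2}Z,\qquad\hat\rho=\hat\rho_w+v\,\psi(X).$$

Consider any sequence of distributions in the model, and set $\theta=(\rho-E\hat\rho_w)/v$. By (8), eventually $|\theta|\le a_1$, and $(\hat\rho_w-E\hat\rho_w)/v\to0$ in mean square. Pass to a subsequence on which $\theta\to\theta_0$ and $EV_i^2\to\tau^2\in[0,1]$.

We have $|\rho|\le p\to0$ and $EV_i^4\le3$. Hence $N^{-1}\sum_iV_i^2\to\tau^2$ in probability. Also $(\bar V-\rho)/v$ converges in law to $N(0,\tau^2)$, by Lyapunov's theorem, or by Chebyshev's inequality if $\tau=0$. So $X$ converges in law to $N(\theta_0,1)$.

The error $(\hat\rho-\rho)/v$ equals $\psi(X)-\theta$ up to a term that vanishes in mean square. Since $\psi$ is bounded and continuous,
$$v^{-2}E(\hat\rho-\rho)^2\to E\big(\psi(\theta_0+Z)-\theta_0\big)^2\le M(a_1).$$
Letting $a_1\downarrow a_0$ completes the upper bound.

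### E.2 Lower bound

First suppose $p\to0$. Fix $0<\varepsilon<1/3$ and $A>0$.

*Step 1: the hard family.* Apply Lemma B.3 as follows.

- If $d=m$, take $D=m$ and $\ell=1$. Then $\gamma=\delta_d$ and $\kappa=0$.
- If $d<m$, take $D=d+1$ and $\ell=\lceil\varepsilon D\rceil$. Then $D^2\ge2m$ and $D\to\infty$. Also $e^{-2mI(D/m)}<1/S$ by (2). Hence $\kappa^2\le C/(\varepsilon^2S)$ and $\liminf\gamma/\delta_d\ge(1-\varepsilon^2)/(1+\varepsilon)^2$.

In both cases $\delta_{n-1}\le\delta_d$, and eventually $(1-\varepsilon)\gamma\ge(1-3\varepsilon)\delta_d$. Since $m\delta_d\le2/\log S$ in the second case, both cases also give
$$S(m\delta_d)^2\kappa^2\to0. \tag{9}$$

Let $P$ equal $p\big((1-\varepsilon)|\nu|+\varepsilon\mu\big)$ on $(0,1]$, with its remaining mass at zero. Let $\xi$ be the density of $p(1-\varepsilon)\nu$ with respect to $P$, so that $|\xi|\le1$. Use the binary instances $\beta_2=tB\xi$ with $|t|\le1$.

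They satisfy (A1)–(A3) and have $\rho=t(1-\varepsilon)Bp\gamma$. They therefore realize every $\rho$ with
$$|\rho|\le H:=\min\{(1-3\varepsilon)\Delta,\ Av\}.$$
We restrict attention to these values.

*Step 2: the counts are nearly independent of the responses.* Put $\mu_k=\int b_k\,d\mu$. By construction and Lemma B.3,
$$f_k\ge\varepsilon p\mu_k,\qquad f_kg_k=\rho\mathbf 1\{k=0\}+e_k,\qquad|e_k|\le Bp\,\kappa\,\delta_d\,\mu_k .$$
Thus $f_k(g_k-\rho)=\rho(\mathbf 1\{k=0\}-f_k)+e_k$, and
$$N\sum_kf_k(g_k-\rho)^2\le2N\rho^2\frac{1-f_0}{f_0}+2N\sum_k\frac{e_k^2}{f_k}\le\frac{2A^2p}{1-p}+\frac{S(m\delta_d)^2\kappa^2}{2\varepsilon}. \tag{10}$$
The right side tends to zero by (9).

Let $Q_\rho$ be the law under which $K_i$ has probabilities $f_k$ and $V_i$ is an independent sign with mean $\rho$. The chi-square divergence of the true law of $(K_i,V_i)$ from $Q_\rho$ is
$$\frac{\sum_kf_k(g_k-\rho)^2}{1-\rho^2}=o(1/N).$$
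So the total variation distance between the two $N$-fold products tends to zero, uniformly in $|\rho|\le H$.

*Step 3: reduction to a bounded mean.* Clipping an estimator to $[-H,H]$ does not increase its error, and it bounds the loss by $4H^2$. Replacing the true law by $Q_\rho$ then changes the risk by $o(H^2)$. This is $o(v^2M(H/v))$, by (F2) and $H/v\le A$.

Under $Q_\rho$, the counts and assignments are independent noise whose law does not depend on $\rho$. What remains is to estimate the mean of $N$ signs.

If $a_0>0$, then (F3) and the continuity of $M$ show that the risk is at least $(1-o(1))v^2M(H/v)$.

If $a_0=0$, then $NH^2\to0$, so the laws at $\rho=\pm H$ have total variation distance $o(1)$. Since $(u-H)^2+(u+H)^2\ge2H^2$ for all $u$, the average of the two risks is at least $(1-o(1))H^2$. Also $H^2\ge v^2M(H/v)$.

In either case,
$$R_m\ge(1-o(1))\,v^2M\big(\min\{(1-3\varepsilon)a,\ A\}\big).$$
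Letting $A\to\infty$ and $\varepsilon\to0$, and using (F2), proves the lower bound when $p\to0$.

*Step 4: the case where $p$ has a positive limit.* Replace $p$ by $p'=pS^{-1/4}\to0$, which can only reduce $R_m$. The new value of $S$ is $S^{3/4}\to\infty$. By (7), the new value of $a^2$ is at least $cpS^{1/2}/\log^2S\to\infty$. The case already proved gives $R_m\ge(1-o(1))v^2$. This suffices because $M\le1$. ∎

### E.3 Gaussian noise

Keep $2\sigma=1$, and suppose in addition that $NpB^4\to0$. Since $NpB^2\to\infty$, we have $B\to0$. The upper bound holds on any subclass, so only the lower bound needs proof.

Use the same $P$ and coefficients as in E.2, with i.i.d. noise $N(0,\tau^2/4)$, where $\tau^2=1-B^2$. Then (A3) holds, and $V_i$ given $r_i$ has law $N(\beta_2(r_i)r_i,\tau^2)$. Let $Q_\rho$ now make $V_i\sim N(\rho,\tau^2)$ independent of $K_i$.

Put $U=(\beta_2(r_i)r_i-\rho)/\tau$, and let $U'$ be a conditionally independent copy given $K_i$. Eventually $|UU'|\le1$. The chi-square divergence from $Q_\rho$ is then
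$$Ee^{UU'}-1\le E[UU']+E[U^4]\le\tau^{-2}\sum_kf_k(g_k-\rho)^2+16\tau^{-4}pB^4=o(1/N),$$
by (10). Under $Q_\rho$ the minimax risk is exactly $\tau^2v^2M(H/(\tau v))$, and $\tau\to1$. The rest of E.2 is unchanged. ∎

## Appendix F. Proof of Theorem 6.1

### F.1 Part a

Theorem 5.1 gives $R_{\rm full}\sim pv^2$, and always $R_m\ge R_{\rm full}$. Since $S=4\zeta^2/(pm^2)$, both sufficiency claims follow from Theorem 5.2a.

Conversely, suppose $S\to\infty$ along a subsequence. By Theorem 5.3, (F2) and (7), eventually
$$\frac{R_m}{pv^2}\ge c\min\Big\{\frac1p,\ \frac S{\log^2S}\Big\}\to\infty .$$

### F.2 Part b

Put $\Lambda=\min\{m,\log(1/p)\}$, which is eventually at least $1$, and $t=\zeta/(m\Lambda)$. Note that $a=\Delta/v=\zeta\delta_d$.

Suppose $t\to0$. Along indices with $S\le p^{-1/2}$, Theorem 5.2a gives $R_m/v^2\le p+\sqrt p\to0$. Along the other indices, $S\to\infty$ and $\min\{m,\log S\}\ge\Lambda/2$. Then (6) gives $a\le4t\to0$, so Theorem 5.3 gives $R_m=o(v^2)$.

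Conversely, suppose $t\ge t_0>0$ along a subsequence. Then $S=4t^2\Lambda^2/p\to\infty$ and $\log S\le\log(1/p)+4t\Lambda$. Hence $\min\{m,\log S\}\le(1+4t)\Lambda$. By (6),
$$a\ge\frac{\pi t}{16(1+4t)}\ge\frac{\pi t_0}{16(1+4t_0)}.$$
Theorem 5.3 now shows that $R_m/v^2$ stays bounded away from zero on this subsequence. ∎
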